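# Approximating Dempster's Rule of Combination with Few Reweighted Pieces of Evidence and One Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding evidence makes Dempster's rule of combination cheaper to apply, but under high conflict the loss of a single piece can change the outcome substantially. We show that the number of pieces that must be kept is nevertheless nearly linear in the size $n$ of the frame. Given any combinable belief functions, one can keep $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ of them, count each a suitable number of times, and add one consonant belief function, so that every combined plausibility is preserved within a factor $1\pm O(\varepsilon)$. The bound depends neither on the number of pieces nor on their conflict, and the guarantee persists under combination with any further evidence. A randomized polynomial-time algorithm finds the pieces. For simple support functions, a reweighted selection of the same size exists without the consonant addition. We prove that $\Omega(n\varepsilon^{-2})$ pieces can be necessary when $n^{-1/2}\le\varepsilon\le 1/576$. It follows that filtering down to a hierarchy can force a constant error.

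## 1 INTRODUCTION

Dempster-Shafer Theory [Shafer, 1976] represents a piece of evidence by a random set of possible states. Dempster's rule of combination merges independent pieces by intersecting these sets and conditioning on a nonempty result. Computing the outcome is #P-hard [Orponen, 1990], although there are polynomial-time algorithms for evidence about single states [Barnett, 1981] and for hierarchical evidence [Shafer and Logan, 1987].

Pinto Prieto and de Haan [2022] studied how to obtain a hierarchy by deleting as few pieces of evidence as possible. They left open what such filtering does to the combined beliefs, and how it connects to the relevance of evidence.

A small example shows the difficulty. Suppose that a patient has exactly one of two diseases, $a$ and $b$. There are $k$ reports supporting $\{a\}$ and $k$ supporting $\{b\}$, each with mass $1/2$. For large $k$, the combined belief in $\{a\}$ is close to $1/2$. Deleting one report for $b$ raises it to about $2/3$, however large $k$ is. Keeping a random half of the reports typically drives it close to $0$ or $1$. So no piece is individually negligible, and plain sampling fails.

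**Contributions** We prove that every combinable body of evidence over $n$ states can be approximated by $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ of its own pieces, with repetitions, together with one consonant belief function. The latter is hierarchical evidence whose hierarchy is a chain. The pieces may be arbitrary belief functions. The approximation is multiplicative for all plausibilities and additive for all beliefs, and it remains valid whatever evidence arrives later. For simple support functions, the setting of Pinto Prieto and de Haan, changing the masses of the retained pieces makes the chain unnecessary.

We also show that the size is optimal up to the logarithmic factor for $n^{-1/2}\le\varepsilon\le1/576$. Thus, at fixed accuracy, a hierarchy has about the right number of pieces, but its shape is too restrictive.

Earlier approximation methods reduce the number of focal elements of a belief function [Tessem, 1993, Denœux, 2001, Afifi, 2026], or estimate combined beliefs by sampling [Moral and Wilson, 1996]. They do not identify pieces that can be discarded before combination. For simple support functions, we know of no earlier bound below the $2^n-2$ obtained by merging pieces with equal focal elements.

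The closest results are sparsification theorems for sums of cuts [Benczúr and Karger, 1996], norms [Jambulapati et al., 2023], submodular functions [Khanna et al., 2024, Bao et al., 2026] and log-likelihoods [Huggins et al., 2016]. Such theorems can thin out the focal elements of an already combined belief function. They do not apply directly to the pieces, because neither a combined plausibility nor its logarithm is a sum over pieces. Our main technical result, Theorem 4.3, bridges this gap by controlling Dempster's rule through certain sums, uniformly in the conflict.

**Outline** Section 2 gives the definitions, and Section 3 states the upper bounds. Section 4 studies when some pieces can be exchanged for others. Section 5 finds such exchanges and proves the upper bounds. Section 6 contains the lower bounds. Statements marked $\star$ are proved in the appendix.

## 2 PRELIMINARIES

Throughout, $\Theta$ is a frame of $n\ge2$ states, and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

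**Definition 2.1.** A *basic probability assignment (b.p.a.)* $m_i$ is the distribution of a random nonempty set $X_i\subseteq\Theta$. Its *focal elements* are the sets of positive mass. Its *plausibility* is $\mathrm{Pl}_i(A)=P(X_i\cap A\neq\emptyset)$, and its *contour* is $q_i(x)=P(x\in X_i)$.

**Definition 2.2** (Dempster's rule of combination)**.** A *body* $\mathcal M$ is a finite list of b.p.a.'s, with repetitions allowed. Let $X_{\mathcal M}$ be the intersection of independent random sets with these distributions, and put
$$F_{\mathcal M}(A)=P(X_{\mathcal M}\cap A\ne\emptyset),\qquad q_{\mathcal M}(x)=\prod_{i\in\mathcal M}q_i(x).$$
The body is *combinable* if $F_{\mathcal M}(\Theta)>0$. Its combined plausibility and belief are then $\mathrm{Pl}_{\mathcal M}(A)=F_{\mathcal M}(A)/F_{\mathcal M}(\Theta)$ and $\mathrm{Bel}_{\mathcal M}(A)=1-\mathrm{Pl}_{\mathcal M}(\Theta\setminus A)$. We write $+$ for concatenation of bodies.

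**Definition 2.3.** A b.p.a. $m_i$ is *simple* if it has exactly one focal element $A_i\neq\Theta$, called its *proper* focal element. Its *weight* is $w_i=-\ln(1-m_i(A_i))$. A b.p.a. is *consonant* if its focal elements form a chain. A *hierarchy* is a family of sets in which any two are nested or disjoint.

Combining simple b.p.a.'s with the same proper focal element adds their weights. Every nonzero $\pi:\Theta\to[0,\infty)$ defines a consonant b.p.a. $m_\pi$, namely the distribution of $\{x:\pi(x)>\upsilon\max\pi\}$ for $\upsilon$ uniform in $[0,1)$. Its plausibility is $\max_A\pi/\max\pi$. A consonant b.p.a. is a combination of at most $n-1$ simple ones with nested focal elements, so it is hierarchical evidence.

**Definition 2.4** (Equivalence)**.** Bodies $\mathcal M$ and $\mathcal M'$ are *$\varepsilon$-equivalent* if there is a $\gamma>0$ such that $e^{-\varepsilon}F_{\mathcal M}(A)\le\gamma F_{\mathcal M'}(A)\le e^{\varepsilon}F_{\mathcal M}(A)$ for all $A\subseteq\Theta$.

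Errors add along a sequence of equivalences. Moreover, equivalent bodies are interchangeable in every context.

**Proposition 2.5.** *Let $\mathcal M$ and $\mathcal M'$ be $\varepsilon$-equivalent, and let $\mathcal M+\mathcal E$ be combinable. Then $\mathcal M+\mathcal E$ and $\mathcal M'+\mathcal E$ are $\varepsilon$-equivalent. Their plausibilities agree within a factor $e^{2\varepsilon}$, and their beliefs differ by at most $2\varepsilon$.*

*Proof.* The first claim follows from $F_{\mathcal M+\mathcal E}(A)=\mathbb E[F_{\mathcal M}(A\cap X_{\mathcal E})]$. Normalization costs another factor $e^\varepsilon$. Two numbers in $[0,1]$ that agree within a factor $e^{2\varepsilon}$ differ by at most $1-e^{-2\varepsilon}\le2\varepsilon$. □

## 3 FILTERING ARBITRARY BODIES OF EVIDENCE

Our main result places no restriction on the form of the pieces.

**Theorem 3.1.** *Let $\mathcal M=(m_1,\dots,m_N)$ be combinable and let $0<\varepsilon\le1/2$. There are integers $t_1,\dots,t_N\ge0$, of which at most*
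$$O\big(n\varepsilon^{-2}\log^8(n/\varepsilon)\big)$$
*are nonzero, and a consonant b.p.a. $m_\pi$, such that $\mathcal M$ is $\varepsilon$-equivalent to the body consisting of $m_\pi$ and $t_i$ copies of each $m_i$.*

*If the $m_i$ are given as lists of focal elements with rational masses, a randomized polynomial-time algorithm finds such $t_i$ and $\pi$ with probability at least $2/3$.*

For simple b.p.a.'s, nothing needs to be added.

**Theorem 3.2.** *Let $\mathcal M$ be a combinable body of simple b.p.a.'s and let $0<\varepsilon\le1/2$. Then $\mathcal M$ is $\varepsilon$-equivalent to a body obtained by keeping $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ of its members and changing their weights.*

Before proving these theorems, we remove the impossible states. Let $\Theta'=\{x:q_{\mathcal M}(x)>0\}$, so that $X_{\mathcal M}\subseteq\Theta'$. Replace each $X_i$ by $X_i\cap\Theta'$ conditioned on being nonempty. On subsets of $\Theta'$, this multiplies $F$ by a positive constant, for every body made of these pieces.

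It then suffices to work over $\Theta'$, provided that the output also excludes $\Theta\setminus\Theta'$. In Theorem 3.1 we set $\pi=0$ there. In Theorem 3.2 we keep at most $n$ pieces of infinite weight whose proper focal elements intersect in $\Theta'$, and drop the other pieces that become vacuous on $\Theta'$. In Sections 4 and 5 we therefore assume that **all contours are positive**, on a frame of at most $n$ states.

## 4 EXCHANGING EVIDENCE UNDER ARBITRARY CONFLICT

In this section we give conditions under which one group of pieces can be deleted if another group is counted twice.

### 4.1 BALANCED GROUPS OF EVIDENCE

We first measure how strongly a piece $j$ distinguishes two states. Put
$$u_j(x,y)=\ln\frac{\mathrm{Pl}_j(\{x,y\})}{q_j(y)},\qquad d_j(x,y)=u_j(x,y)+u_j(y,x).$$
Then $u_j\ge0$, and
$$\ln\frac{q_j(x)}{q_j(y)}=u_j(x,y)-u_j(y,x),\qquad\text{so}\qquad\Big|\ln\frac{q_j(x)}{q_j(y)}\Big|\le d_j(x,y).\tag{1}$$

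**Lemma$^\star$ 4.1.** *The function $d_j$ is a pseudometric, and*
$$1-d_j(x,y)\le P(y\in X_j\mid x\in X_j)\le e^{-u_j(x,y)}.$$

For $z\in Z\subseteq\Theta$, we also put
$$\ell_j(z,Z)=\mathrm{Pl}_j(Z)/q_j(z)-1\ \ge 0.$$

Fix a body $\mathcal M$ and a number $L\ge\max(1,\ln n)$. Let $d=\sum_{j\in\mathcal M}d_j$ and $r=200L$. A set is *narrow* if its $d$-diameter is at most $r$.

Let $V^+$ and $V^-$ be disjoint sublists of $\mathcal M$, with union $V$. We write $u^\pm$ and $\ell^\pm$ for the sums of $u_j$ and $\ell_j$ over $V^\pm$, and put $\ell=\ell^++\ell^-$.

**Definition 4.2** (Balance)**.** The pair $(V^+,V^-)$ is *$(L,\eta)$-balanced* if the following hold.

- **(B1)** At every pair of states $(x,y)$, we have $|u^+-u^-|\le\eta d/L$, and $d_j\le\eta^2d/L^3$ for all $j\in V$.
- **(B2)** At every $(z,Z)$ with $Z$ narrow and $z\in Z$, we have $|\ell^+-\ell^-|\le\eta(L^2+\ell)$, and $\ell_j\le\eta(L^2+\ell)/L^2$ for all $j\in V$.

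**Theorem 4.3.** *There are constants $c_0,c_1>0$ with the following property. Let $(V^+,V^-)$ be $(L,\eta)$-balanced, where $e^{-L}\le\eta\le c_0/L^2$. Obtain $\mathcal M'$ from $\mathcal M$ by deleting $V^-$ and duplicating $V^+$, and let $\tau=q_{\mathcal M}/q_{\mathcal M'}$. Then, for every $A\subseteq\Theta$,*
$$e^{-c_1\eta L^2}F_{\mathcal M}(A)\le\mathbb E\Big[\min_{A\cap X_{\mathcal M'}}\tau\Big]\le\mathbb E\Big[\max_{A\cap X_{\mathcal M'}}\tau\Big]\le e^{c_1\eta L^2}F_{\mathcal M}(A),$$
*where minima and maxima over the empty set are $0$.*

The proof interpolates between the two bodies, as in comparison inequalities for infinitely divisible laws [Houdré et al., 1998]. The difficulty is that $F_{\mathcal M}(A)$ may be arbitrarily small, and all errors must be small relative to it. We take $c_0$ sufficiently small throughout.

### 4.2 INTERPOLATING WITH A FIXED CONTOUR

Fix a nonempty set $A$ and any linear order on $\Theta$. From now on, $\min Z$ denotes the first element of $Z$ in this order. Write $q=q_{\mathcal M}$ and $q^*=\max_Aq$.

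For $t\in[0,1]$, let $p_j=t$ for $j\in V^+$ and $p_j=1-t$ for $j\in V^-$. Draw the following independently:

- a set $Z_0$ distributed as $A\cap X_{\mathcal M\setminus V^-}$;
- for each $j\in V$, a fresh set $X_j$ with distribution $m_j$ and a bit $\xi_j$ with mean $p_j$.

Let $Y_j=X_j$ if $\xi_j=1$, and $Y_j=\Theta$ otherwise. Put $Z=Z_0\cap\bigcap_{j\in V}Y_j$, and let $Z^j$ be the same intersection without $Y_j$. Call $j$ *pivotal* if $Z\neq\emptyset$ and $\min Z^j\ne\min Z$. In that case $Y_j$ is the only one of these sets that excludes $\min Z^j$. Hence at most $n$ indices are pivotal.

Let $P$ be the law of the outcome $\omega=(Z_0,\xi,Y)$. For $x\in A$, let $P_x$ be the law obtained when $Z_0$ and each $X_j$ are conditioned to contain $x$. The bits have the same law under $P_x$ as under $P$. Define a measure on pairs $(x,\omega)$ by $\mu(x,\omega)=q(x)P_x(\omega)$. Then
$$\mu(x,\omega)=\rho(x)\,\mathbf 1[x\in Z]\,P(\omega),\qquad\rho(x)=\prod_{j\in V^-}q_j(x)^{1-\xi_j}\prod_{j\in V^+}q_j(x)^{-\xi_j}.\tag{2}$$
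The quantity that we track is
$$\Phi(t)=\mu(x=\min Z)=\mathbb E\big[\rho(\min Z)\,\mathbf 1[Z\ne\emptyset]\big].$$
At $t=0$ we have $\rho=1$, so $\Phi(0)=F_{\mathcal M}(A)\ge q^*$. At $t=1$ we have $\rho=\tau$, and $Z$ is distributed as $A\cap X_{\mathcal M'}$.

Let $K=\lceil6r\rceil\lceil6L\rceil=O(L^2)$. An outcome is *good* if $Z\neq\emptyset$ and:

- **(G1)** $Z_0$ is narrow;
- **(G2)** $|\ln(\rho(x)/\rho(y))|\le800\eta$ whenever $d(x,y)\le r$;
- **(G3)** at most $K$ indices are pivotal.

The other outcomes are *bad*. They are negligible even relative to $q^*$.

**Lemma$^\star$ 4.4.** *Let $H(x,\omega)=n+\sum_{y\in Z_0}d(x,y)$. Then $\int_{\mathrm{bad}}H\,d\mu=O(\eta q^*)$ for every $t\in[0,1]$.*

### 4.3 BOUNDING THE DERIVATIVE

*Proof of Theorem 4.3.* For $x\in S$, let $b_j(x,S)$ be the probability that $\min(S\cap X)=x\ne\min S$, where $X$ has distribution $m_j$ conditioned on containing $x$. By Lemma 4.1,
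$$b_j(x,S)\le d_j(x,\min S).\tag{3}$$
Consequently, both $\sum_jb_j(x,Z^j)$ and $\sum_jb_j(x,Z)$ are at most $H$.

The expression $\Phi=\sum_xq(x)P_x(\min Z=x)$ is affine in each $p_j$, with partial derivative $D_j=\int b_j(x,Z^j)\,d\mu$. Thus
$$\Phi'=\sum_{j\in V^+}D_j-\sum_{j\in V^-}D_j,\qquad p_jD_j=\mu(x=\min Z,\ j\text{ pivotal}).\tag{4}$$

Write $\langle h\rangle=\mathbb E[\rho(\min Z)\,h\,\mathbf 1[\text{good}]]$, so that $\langle1\rangle\le\Phi$. Inside these brackets, $\ell_j$ and its sums are evaluated at $(\min Z,Z)$. Let $\Lambda=\langle\ell\rangle$. We will show that $D_j$ is close to $\langle\ell_j\rangle$, and then bound $\Lambda$.

*Step 1: summing over $x$.* Let $\tilde D_j=\int b_j(x,Z)\,d\mu$. Consider a good outcome, with $z=\min Z$. By (G1), (G2), (B1) and (1), every $x\in Z$ satisfies $\rho(x)/q_j(x)=(1\pm O(\eta))\rho(z)/q_j(z)$. Hence, for an independent $X$ with distribution $m_j$,
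$$\sum_{x\in Z}\rho(x)b_j(x,Z)=\sum_{x\in Z\setminus\{z\}}\frac{\rho(x)}{q_j(x)}P\big(\min(Z\cap X)=x\big)=(1\pm O(\eta))\,\rho(z)\,\ell_j(z,Z).$$
By (2) and Lemma 4.4,
$$\sum_j|\tilde D_j-\langle\ell_j\rangle|=O(\eta)(\Lambda+q^*).\tag{5}$$

*Step 2: comparing $D_j$ with $\tilde D_j$.* Fix $x$ and $Z^j$, and let $T=\{y\in Z^j:y<x\}$. If $T=\emptyset$, both integrands vanish. Otherwise, let $X,X'$ be independent with distribution $m_j$ conditioned on containing $x$. Then $b_j(x,Z^j)-\mathbb E\,b_j(x,Z^j\cap X)$ equals
$$P(T\cap X=T\cap X'=\emptyset)-P(T\cap X\ne\emptyset,\ T\cap X'\ne\emptyset,\ T\cap X\cap X'=\emptyset).$$
The first term is $b_j(x,Z^j)^2$. In the second event, one of $X,X'$ excludes $\min T=\min Z^j$. By symmetry, its probability is at most $2\,\mathbb E[\mathbf 1[\min Z^j\notin X]\,b_j(x,Z^j\cap X)]$. Under $P_x$, the set $Y_j$ is drawn like $X$ with probability $p_j$ and equals $\Theta$ otherwise. Therefore
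$$|D_j-\tilde D_j|\le\int b_j(x,Z^j)^2\,d\mu+2\int\mathbf 1[j\text{ pivotal}]\,b_j(x,Z)\,d\mu.$$

We sum this over $j$. Bad outcomes contribute $O(\eta q^*)$. On good outcomes, (3) and (B1) give $b_j(x,Z^j)=O(\eta)$, so the first integrals contribute $O(\eta)\sum_jD_j$. By the calculation in Step 1, followed by (G3) and (B2), the second integrals contribute
$$O(1)\Big\langle\sum_{j\text{ pivotal}}\ell_j\Big\rangle\le O(K\eta/L^2)\,\langle L^2+\ell\rangle=O(\eta)(L^2\Phi+\Lambda).$$
Let $\Delta=\sum_j|D_j-\langle\ell_j\rangle|$, so that $\sum_jD_j\le\Lambda+\Delta$. Adding (5) and absorbing the term $O(\eta)\Delta$ gives
$$\Delta=O(\eta)(\Lambda+L^2\Phi+q^*).\tag{6}$$

*Step 3: bounding $\Lambda$.* By (4), (G3) and Lemma 4.4, we have $\sum_jp_jD_j\le K\Phi+O(\eta q^*)$. On the other hand, on good outcomes (B2) gives
$$\sum_jp_j\ell_j=t\ell^++(1-t)\ell^-\ge\min(\ell^+,\ell^-)\ge\tfrac12\big((1-\eta)\ell-\eta L^2\big).$$
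Hence $\frac12((1-\eta)\Lambda-\eta L^2\Phi)\le K\Phi+O(\eta q^*)+\Delta$. Substituting (6) and absorbing $O(\eta)\Lambda$, we obtain $\Lambda=O(L^2\Phi+q^*)$.

*Step 4: integrating.* By (4), (B2) and (6),
$$|\Phi'(t)|\le\eta(L^2\Phi+\Lambda)+\Delta\le\delta\,(\Phi(t)+\Phi(0)),\qquad\text{where }\delta=O(\eta L^2).$$
So $\ln(\Phi(t)+\Phi(0))$ changes by at most $\delta$ on $[0,1]$. Since $\delta$ is small, $\Phi(1)=e^{\pm O(\delta)}\Phi(0)$. This holds for every order on $\Theta$. Ordering the states by increasing $\tau$ gives the bound for the minimum, and ordering them by decreasing $\tau$ gives the bound for the maximum. □

## 5 SELECTING THE RELEVANT EVIDENCE

We filter in rounds. Each round sets aside the pieces that are individually relevant and splits the others at random. This pattern, including the use of a spanner, comes from graph sparsification [Koutis, 2014].

### 5.1 FINDING BALANCED GROUPS

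We need two standard constructions. Part (a) below is the ball-growing argument of Awerbuch and Peleg [1990]. Part (b) is the spanner theorem of Althöfer et al. [1993].

**Lemma$^\star$ 5.1.** *Given a pseudometric $d$ on at most $n$ points and $r>0$, one can construct in polynomial time:*

*(a) sets $C$, called clusters, of total size at most $2n$, such that every set of diameter at most $r$ lies in a cluster, and each cluster lies within distance $r(1+\log_2n)$ of a center $o\in C$;*

*(b) a graph with $O(n)$ edges in which any two points $x,y$ are joined by a path of $d$-length $O(\log n)\,d(x,y)$.*

Call a random vector $\sigma\in[-1,1]^J$ *admissible* if $\mathbb E\,e^{a\cdot\sigma}\le e^{4\|a\|_2^2}$ for all $a\in\mathbb R^J$. Independent uniform signs are admissible. Markov's inequality gives, for every $k\ge1$,
$$P\big(|a\cdot\sigma|>10\sqrt{kL}\,\|a\|_2\big)\le2e^{-6kL}.\tag{7}$$

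**Proposition 5.2.** *There is a constant $c_2$ with the following property. Let $\mathcal M$ consist of $t_i\ge1$ copies of $m_i$ for each $i$ in a set $I$ of size $N\ge n$, and possibly one further b.p.a. Put $L=\lceil\ln N\rceil$ and $\eta=c_2L^2\sqrt{n/N}$, and suppose that $\eta\le c_0/L^2$.*

*Then one can find in polynomial time a set $J\subseteq I$ with $|J|\ge N/2$ such that, for every admissible $\sigma$, the following hold with probability at least $1-1/N$. Here $i$ ranges over $J$, and $\ell=\sum_it_i\ell_i$.*

*(i) At every $(x,y)$, we have $|\sum_i\sigma_it_iu_i|\le\eta d/L$ and $d_i\le\eta^2d/L^3$.*

*(ii) At every $(z,Z)$ with $Z$ narrow and $z\in Z$, we have $|\sum_i\sigma_it_i\ell_i|\le\eta(L^2+\ell)$ and $\ell_i\le\eta(L^2+\ell)/L^2$.*

*Proof.* Let $\theta=cn/N$. We choose the constant $c$ first and $c_2$ afterwards. For large $c_2$, the assumption on $\eta$ makes $L^4\sqrt\theta$ as small, and $N$ as large, as we need. We start with $J=I$ and remove relevant pieces by two rules.

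*Rule 1: relevance to pairs.* Apply Lemma 5.1. The clusters have radius $O(L^2)$. Let $\Gamma$ consist of the edges of the spanner and the edges from each center to the members of its cluster, omitting edges of length $0$. Remove $i$ from $J$ if
$$\sum_{\{x,y\}\in\Gamma}\frac{t_id_i(x,y)}{d(x,y)}>\theta.$$
This removes at most $|\Gamma|/\theta=O(n/\theta)$ indices. For the remaining $i$, all $x,y$, and every cluster $C$ with center $o$,
$$t_id_i(x,y)=O(L\theta)\,d(x,y),\qquad\sum_{y\in C}t_id_i(o,y)=O(L^2\theta).\tag{8}$$
The first bound uses the triangle inequality for $d_i$ along a path of the spanner.

*Rule 2: relevance to sets.* For a cluster $C$ with center $o$, and $W\subseteq C$, define
$$f_i(W)=\frac{P(o\notin X_i,\ X_i\cap W\ne\emptyset)}{q_i(o)},\qquad g_i(W)=\frac{P(o\in X_i,\ X_i\cap W=\emptyset)}{q_i(o)}.$$
Each $f_i$ is monotone and submodular with $f_i(\emptyset)=0$, and hence subadditive. Let $f=\sum_{i\in J}t_if_i$, for the current $J$. By (8), $f_i(\{y\})=e^{u_i(y,o)}-1\le2d_i(o,y)$, so $f(\{y\})=O(L^2)$.

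Let $\lambda_s=2^s/n$ for $0\le s\le s^*$, where $s^*=O(L)$ is chosen so that $\lambda_{s^*}$ exceeds every $f(\{y\})$. For each cluster and each $s$, maintain a set $U_s\subseteq C$, initially empty. Repeat the following step as long as possible:

> Find a cluster $C$, a level $s$ and a set $W\subseteq C\setminus U_s$ with $f(W)<\lambda_s|W|$. Add $W$ to $U_s$. Then remove from $J$ every $i$ with $t_if_i(U_s)>L\theta\lambda_s$.

There are at most $2n(s^*+1)$ steps. Each can be carried out by submodular function minimization, which takes polynomial time [Grötschel et al., 1981].

Fix $C$ and $s$. The values $f(W)$ of the added sets, taken when they are added, sum to at most $\lambda_s|C|$. By subadditivity, each index removed on account of $(C,s)$ contributes more than $L\theta\lambda_s$ to this sum. So there are at most $|C|/(L\theta)$ such indices, and Rule 2 removes $O(n/\theta)$ in total. For large $c$, this leaves $|J|\ge N/2$.

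At termination, $U_{s^*}=C$, and for all $i\in J$, $Z\subseteq C$ and $s$,
$$t_if_i(U_s)\le L\theta\lambda_s,\qquad|Z\setminus U_s|\le f(Z)/\lambda_s.\tag{9}$$

*Concentration.* Put $U_{-1}=\emptyset$. We apply (7) with $k=1$ to each vector $(t_iu_i(x,y))_i$. For every cluster, nonempty $W\subseteq C$ and level $s$, we apply it with $k=|W|$ to $(t_ig_i(W))_i$ and to the vector
$$a_i^{s,W}=t_if_i(W\setminus U_{s-1})-t_if_i(W\setminus U_s).$$
There are at most $2n^k\le2e^{kL}$ pairs $(C,W)$ with $|W|=k$. So the total failure probability is $O(Le^{-4L})\le1/N$. Assume that no failure occurs.

By (8), $\sum_i(t_iu_i)^2=O(L\theta)d^2$. Hence $|\sum_i\sigma_it_iu_i|=O(L\sqrt\theta)\,d$. Together with (8), this gives (i) for large $c_2$.

For (ii), let $Z$ be a nonempty subset of a cluster $C$. Lemma 4.1 gives $g_i(Z)\le\min_{y\in Z}d_i(o,y)$. Thus $\sum_it_ig_i(Z)=O(L^2)$, and (8) gives $t_ig_i(Z)=O(L^2\theta)/|Z|$. Therefore
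$$\Big|\sum_i\sigma_it_ig_i(Z)\Big|=O(\sqrt{L\theta})\,L^2.\tag{10}$$

Next let $W_s=Z\setminus(U_{s-1}\cap U_s)$. By telescoping, $t_if_i(Z)=\sum_{s=0}^{s^*}a_i^{s,W_s}$. We have $|W_s|\le3(1+f(Z))/\lambda_s$, by (9) when $s\geq1$ and by $\lambda_0=1/n$ when $s=0$. Monotonicity, subadditivity and (9) give $|a_i^{s,W_s}|\le L\theta\lambda_s$ and $\sum_i|a_i^{s,W_s}|\le f(Z)$. So each level contributes $O(L\sqrt\theta)(1+f(Z))$, and
$$\Big|\sum_i\sigma_it_if_i(Z)\Big|=O(L^2\sqrt\theta)\,(1+f(Z)).\tag{11}$$
Also, by (9), the least $s$ with $Z\subseteq U_s$ satisfies $\lambda_s\le2(1+f(Z))$. Hence
$$t_if_i(Z)\le2L\theta\,(1+f(Z)).\tag{12}$$

Finally, $\mathrm{Pl}_i(Z)=q_i(o)(1+f_i(Z)-g_i(Z))$. For $z\in Z$ this gives
$$\ell_i(z,Z)=\frac{q_i(o)}{q_i(z)}\big(f_i(Z)-g_i(Z)-f_i(\{z\})+g_i(\{z\})\big).$$
The leading factor is $1\pm O(L^2\theta)$ by (1) and (8). It follows that $f(Z)=O(L^2+\ell)$. Applying (10) and (11) to $Z$ and $\{z\}$, and using (12), we get
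$$\Big|\sum_i\sigma_it_i\ell_i\Big|=O(L^2\sqrt\theta)(L^2+\ell),\qquad\ell_i=O(L\theta)(L^2+\ell).$$
Every narrow set lies in a cluster, so (ii) holds for large $c_2$.

As for arithmetic, Rule 2 uses only rational numbers. Rule 1 needs the distances only within a factor $2$. In Lemma 5.1 we may use the radius $2r$ and a rational pseudometric between $d$ and $2d$, obtained by rounding up and taking shortest paths. These changes affect only constants. □

### 5.2 COLLECTING THE CORRECTIONS IN ONE HIERARCHY

Each round disturbs the contour. We now show that a single chain repairs all rounds at once.

*Proof of Theorem 3.1.* We maintain a body $\mathcal B+m_\pi$, where $\mathcal B$ consists of copies of original pieces. Initially $\mathcal B=\mathcal M$ and $\pi=1$. Let $N$ now denote the number of original pieces present in $\mathcal B$, and let $N_0=c_3n\varepsilon^{-2}\ln^8(n/\varepsilon)$ for a large constant $c_3$.

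While $N>N_0$, apply Proposition 5.2 with independent uniform signs. For large $c_3$, the requirement $e^{-L}\le\eta\le c_0/L^2$ holds. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that at least $N/4$ signs are negative. For $i\in J$, put all copies of $m_i$ in $V^+$ or $V^-$ according to $\sigma_i$. With probability at least $1-1/N$, this pair is $(L,\eta)$-balanced.

Obtain $\mathcal B'$ from $\mathcal B$ by deleting $V^-$ and duplicating $V^+$. Let $\tau=q_{\mathcal B}/q_{\mathcal B'}$, and continue with $\mathcal B'+m_{\pi\tau}$.

To bound the error of this round, scale $\pi$ so that $\max\pi=1$, and let $Y$ have distribution $m_\pi$. For every set $S$,
$$\mathbb E\Big[\min_{S\cap Y}\tau\Big]\le\max_S\pi\tau\le\mathbb E\Big[\max_{S\cap Y}\tau\Big].$$
The first inequality holds because a maximizer $x$ of $\pi$ on $S$ belongs to $S\cap Y$ whenever that set is nonempty, which happens with probability $\pi(x)$. The second holds because each $x\in S$ belongs to $Y$ with probability $\pi(x)$.

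Now average over $S=A\cap X_{\mathcal B'}$. The middle term becomes $F_{\mathcal B'+m_{\pi\tau}}(A)$ times a constant independent of $A$. The outer terms become the two expectations in Theorem 4.3, applied to $\mathcal B+m_\pi$. So the old and new bodies are $\delta$-equivalent, with
$$\delta=c_1\eta L^2=O\big(\sqrt{n/N}\,\ln^4N\big).$$

Each round multiplies $N$ by at most $3/4$. The errors therefore sum to $O(\sqrt{n/N_0}\,\ln^4N_0)$, which is at most $\varepsilon$ for large $c_3$. The failure probabilities sum to at most $4/N_0\le1/3$.

There are logarithmically many rounds, so the multiplicities are polynomially bounded. Throughout, $\pi$ is proportional to $q_{\mathcal M}/q_{\mathcal B}$, and so it has polynomial bit length. □

### 5.3 REWEIGHTING SIMPLE SUPPORT FUNCTIONS

For simple b.p.a.'s, we can choose the exchange so that it leaves the contour unchanged.

*Proof of Theorem 3.2.* All weights are finite, since the contours are positive. For a simple b.p.a. we have $q_i(x)=e^{-w_i\mathbf 1[x\notin A_i]}$, and
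$$u_i(x,y)=w_i\mathbf 1[x\in A_i,\ y\notin A_i],\qquad\ell_i(z,Z)=(e^{w_i}-1)\mathbf 1[z\notin A_i,\ Z\cap A_i\ne\emptyset].$$
While the number $N$ of pieces exceeds $N_0$, apply Proposition 5.2 with all $t_i=1$. For large $c_3$ we have $|J|\ge4n$.

We generate $\sigma$ by the walk of Lovett and Meka [2015], in continuous time. Start at $0$ and run standard Brownian motion in the subspace
$$\Big\{\sigma\in\mathbb R^J:\ \sum_{i:\,x\notin A_i}\sigma_iw_i=0\text{ for every state }x\Big\}.$$
Whenever a coordinate reaches $\pm1$, freeze it, and continue in those directions of the subspace that leave all frozen coordinates unchanged. Stop at time $8$.

The instantaneous covariance is an orthogonal projection, so the endpoint $\sigma$ is admissible. While fewer than half of the coordinates are frozen, this projection has rank at least $|J|/2-n\ge|J|/4$. Since $\mathbb E\|\sigma\|_2^2\le|J|$ is the expected time integral of the rank, at least half of the coordinates end up frozen with probability at least $1/2$. After a change of sign if necessary, some endpoint therefore satisfies (i) and (ii) and has at least $N/8$ coordinates equal to $-1$.

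Split each piece $i\in J$ into two pieces with weights $(1+\sigma_i)w_i/2$ and $(1-\sigma_i)w_i/2$, and place them in $V^+$ and $V^-$ respectively. This changes neither $F$ nor $d$. Condition (B1) follows from (i), because $u_i$ is linear in the weight.

If $Z$ is narrow and $\ell_i(z,Z)\ne0$, then $w_i=d_i(z,x)=O(\eta^2)$ for some $x\in Z$. So the two parts have $\ell$-values $\frac12(1\pm\sigma_i)\ell_i$, up to a factor $1\pm O(\eta^2)$. By (ii), the pair is $(L,2\eta)$-balanced.

Deleting $V^-$ and duplicating $V^+$ gives piece $i$ the weight $(1+\sigma_i)w_i$, which eliminates at least $N/8$ pieces. By the choice of subspace, $\tau=1$. Theorem 4.3 thus shows that the two bodies are $2c_1\eta L^2$-equivalent. As before, the errors sum to at most $\varepsilon$ for large $c_3$. □

## 6 THE LIMITS OF FILTERING

The following lower bound holds even if only additive accuracy is required. It reduces the question to the familiar fact that a sparse graph cannot closely approximate the cuts of a complete graph (compare Alon, 1997). We include the short argument.

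**Theorem 6.1.** *For each sufficiently large $n$, there is a body $\mathcal M$ of simple b.p.a.'s over $n$ states with the following property. Let $\mathcal M'$ be a combinable body consisting of one consonant b.p.a. and of simple b.p.a.'s, with arbitrary weights, on $k$ of the proper focal elements of $\mathcal M$. If $n^{-1/2}\le\varepsilon\le1/576$ and $|\mathrm{Bel}_{\mathcal M}(A)-\mathrm{Bel}_{\mathcal M'}(A)|\le\varepsilon$ for all $A$, then $k=\Omega(n\varepsilon^{-2})$.*

*Proof.* Let $\lambda=n^{-2}$. For every two-element set, let $\mathcal M$ contain a simple b.p.a. that gives it mass $\lambda/(1+\lambda)$. In the combination, the masses of $\Theta$, of each pair and of each singleton are proportional to
$$1,\qquad\lambda,\qquad(1+\lambda)^{n-1}-1-(n-1)\lambda\le n^{-2}.$$
These numbers total at most $2$ over all focal elements. So each pair has the same combined mass $b\ge1/(2n^2)$.

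Let $m'$ be the combination of $\mathcal M'$, and let $x_0$ belong to all focal elements of its consonant member. Any focal element of $m'$ that avoids $x_0$ and has at least two elements is one of the $k$ retained pairs.

Choose disjoint sets $U,W\subseteq\Theta\setminus\{x_0\}$ of size $h=\lfloor(n-1)/2\rfloor\ge n/3$. Then $bh^2\ge1/18$. For $S\subseteq U$ and $T\subseteq W$, the total mass of the sets that meet $S$ and $T$ but avoid $x_0$ is
$$\mathrm{Pl}(S\cup\{x_0\})+\mathrm{Pl}(T\cup\{x_0\})-\mathrm{Pl}(S\cup T\cup\{x_0\})-\mathrm{Pl}(\{x_0\}).$$
Hence every rectangle sum of the $U\times W$ matrix $G_{xy}=m'(\{x,y\})-b$ has absolute value at most $4\varepsilon$. In particular, $\sum_x|G_x\cdot\sigma|\le16\varepsilon$ for every sign vector $\sigma$, where $G_x$ is row $x$.

If $k>h^2/16$, we are done, because $\varepsilon^{-2}\le n$. So assume that $4k/h\le h/4$. At most $8\varepsilon/(bh)\le h/4$ rows of $G$ have sum below $-bh/2$. At most $h/4$ rows contain more than $4k/h$ retained pairs.

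In each of the other rows, of which there are at least $h/2$, the entries at retained pairs sum to at least $bh/2-bh/4$. Thus $k>0$, and by Cauchy-Schwarz these rows satisfy $\|G_x\|_2\ge(bh/4)\sqrt{h/(4k)}$.

For uniform signs, Khintchine's inequality states that $\mathbb E|G_x\cdot\sigma|\ge\|G_x\|_2/\sqrt2$. Therefore $16\varepsilon=\Omega(bh^2\sqrt{h/k})=\Omega(\sqrt{n/k})$. □

**Corollary 6.2.** *There is a constant $\varepsilon_0>0$ such that, for all large $n$, the body of Theorem 6.1 has the following property. Every combinable selection of its pieces whose proper focal elements are members, or complements of members, of one hierarchy changes some belief by more than $\varepsilon_0$. This remains true after reweighting and adding a consonant b.p.a.*

*Proof.* A hierarchy has at most $2n$ members, so $k\le4n$. Apply Theorem 6.1 with a sufficiently small constant $\varepsilon_0$. □

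The consonant b.p.a. in Theorem 3.1 is also necessary.

**Proposition 6.3.** *For every $N$, there is a body of $N$ b.p.a.'s over two states such that, for $\varepsilon<1/2$, every $\varepsilon$-equivalent body made only of copies of its members uses all $N$ of them.*

*Proof.* Let $\beta=N+1$ and $v_i=\beta^N+\beta^i$ for $0\le i<N$. Let $m_i$ have focal elements $\{a\}$ and $\{b\}$, with masses in the ratio $e^{v_i}$.

For multiplicities $t_i$, equivalence forces $|\sum_it_iv_i-\sum_iv_i|\le2\varepsilon<1$, so the two sums are equal. Since $\sum_iv_i<(N+1)\beta^N$, we get $\sum_it_i\le N$. Uniqueness of base-$\beta$ expansions then gives $t_i=1$ for every $i$. □

## 7 CONCLUSION

We have shown that a combinable body of evidence can be filtered down to $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ pieces, whatever its size and conflict, provided that the retained pieces may be repeated and one consonant belief function is added. For simple support functions, reweighting alone suffices. The two rules of Section 5 give a computable notion of relevance that uses only the plausibilities of individual pieces.

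Our bounds are asymptotic, and the constants are too large for the algorithm to be practical as stated. The main open question is whether $O(n\varepsilon^{-2})$ pieces always suffice. It would also be useful to find the pieces deterministically, and to determine the right bound when $\varepsilon<n^{-1/2}$.

## A ADDITIONAL PROOFS

*Proof of Lemma 4.1.* Let $\alpha=\mathrm{Pl}_j(\{x,y\})$ and $\beta=\mathrm{Pl}_j(\{y,z\})$. Then
$$\mathrm{Pl}_j(\{x,z\})\le\alpha+\beta-q_j(y)\le\alpha\beta/q_j(y).$$
The first inequality follows from monotonicity and submodularity, and the second from $(\alpha-q_j(y))(\beta-q_j(y))\ge0$. Hence $u_j(x,z)\le u_j(x,y)+u_j(y,z)$, and $d_j$ is a pseudometric.

Let $a$, $b$ and $c$ be the probabilities that $X_j\cap\{x,y\}$ equals $\{x\}$, $\{y\}$ and $\{x,y\}$, where $x\neq y$, and let $s=a+b+c$. The conditional probability in the lemma is $c/(a+c)$. It is at most $(b+c)/s=e^{-u_j(x,y)}$. It is at least $1-a/s-b/s\ge1-d_j(x,y)$, because $u_j(x,y)=-\ln(1-a/s)\ge a/s$ and likewise $u_j(y,x)\ge b/s$. □

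*Proof of Lemma 4.4.* Under $\mu$ we always have $x\in Z$. We treat the three conditions in turn, using $n\le e^L$.

*Condition (G1).* Fix $x,y\in A$, and write $u=\sum_{j\in\mathcal M}u_j(x,y)$ and $d=d(x,y)$. By (B1), $u^-\le u/2+d/16$. If $u\ge d/4$, Lemma 4.1 gives $P_x(y\in Z_0)\le e^{-(u-u^-)}\le e^{-d/16}$. Otherwise, (1) gives $q(x)=q(y)e^{2u-d}\le q^*e^{-d/2}$. In both cases,
$$q(x)P_x(y\in Z_0)\le q^*e^{-d(x,y)/16}.$$
Let $E$ be the set of pairs $(x,\omega)$ for which some $y\in Z_0$ has $d(x,y)>r/2$. On $E$ we have $H\le2n\max_{y\in Z_0}d(x,y)$. The function $se^{-s/16}$ decreases for $s\ge16$, so
$$\int_EH\,d\mu\le n^3re^{-r/32}q^*=O(Le^{-3L})q^*.$$
Outside $E$, condition (G1) holds and $H\le nr$. Since $\eta\ge e^{-L}$, it suffices to show that the remaining bad pairs have measure $O(Le^{-4L})q^*$.

*Condition (G2).* Suppose that $d(x,y)\le r$, and let $\kappa_j=\ln(q_j(x)/q_j(y))$. Then
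$$\ln\frac{\rho(x)}{\rho(y)}=\sum_{j\in V^-}(1-\xi_j)\kappa_j-\sum_{j\in V^+}\xi_j\kappa_j.$$
Its mean is $t(\sum_{V^-}\kappa_j-\sum_{V^+}\kappa_j)$. By (1) and (B1), this mean has absolute value at most $2\eta r/L=400\eta$, and $\sum_j\kappa_j^2\le\eta^2r^2/L^3$. By Hoeffding's inequality, a deviation from the mean by more than $400\eta$ has probability at most $2e^{-8L}$. The bits have the same law under each of the conditioned measures, so
$$\mu(\text{(G2) fails})\le2n^3e^{-8L}q^*\le2e^{-5L}q^*.$$

*Condition (G3).* The following estimate is a variant of the sensitivity bounds for narrow CNF formulas [Boppana, 1997, Paturi et al., 1999]. Let $\beta=\lceil6r\rceil$ and $k=\lceil6L\rceil$. We claim that, for every $z\in A$,
$$P_z(\min Z=z,\ \text{(G1) holds},\ \text{(G3) fails})\le\beta\,3^{-k}.\tag{13}$$

Consider any $y$ with $d(z,y)\le r$. By Lemma 4.1 and (B1), the numbers $P_z(y\notin Y_j)$ sum to at most $r$, and each is at most $\alpha=200\eta^2/L^2$. Assign each index in $V$ to one of $\beta$ classes at random. By the Chernoff bound, the sum over a given class exceeds $1/3$ with probability at most $e^{-1/(18\alpha)}<1/(n\beta)$. We can therefore fix a partition in which all these sums are at most $1/3$.

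If (G3) fails, some class $Q$ contains at least $k$ pivotal indices. Fix $Q$, and condition on $Z_0$ and on all $Y_j$ with $j\notin Q$. Let $T$ consist of the states $y<z$ with $d(z,y)\le r$ that belong to all of these sets.

Call a sequence $j_1,\dots,j_k$ of distinct indices in $Q$ a *witness* if, for each $s\le k$, the set $T\cap Y_{j_1}\cap\dots\cap Y_{j_{s-1}}$ is nonempty and its first element is not in $Y_{j_s}$. That element is determined by the earlier sets, which are independent of $Y_{j_s}$. So each step multiplies the expected number of partial witnesses by at most $1/3$, and a witness exists with probability at most $3^{-k}$.

Now suppose that $\min Z=z$, that (G1) holds, and that $Q$ has at least $k$ pivotal indices. Every element of $T$ is then excluded by some $Y_j$ with $j\in Q$. Moreover, each pivotal $j\in Q$ is the only index that excludes $\min Z^j\in T$. So fewer than $k$ indices cannot exclude all of $T$, and a greedy choice produces a witness. A union bound over the classes proves (13).

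When (G1) and (G2) hold, $\sum_{x\in Z}\rho(x)\le2n\rho(\min Z)$. By (2) and (13), the pairs for which only (G3) fails therefore have measure at most
$$2n\sum_{z\in A}q(z)\,\beta\,3^{-k}=O(Le^{-4L})q^*.\qquad\square$$

*Proof of Lemma 5.1.* For (a), repeat the following until no points remain. Choose a remaining point $o$, and let $B_k$ be the set of remaining points within distance $kr$ of $o$. Take the least $k\ge0$ with $|B_{k+1}|\le2|B_k|$, which satisfies $k\le\log_2n$. Output the cluster $B_{k+1}$ and delete $B_k$.

The deleted sets are disjoint, so the clusters have total size at most $2n$. A nonempty set of diameter at most $r$ lies in the cluster that is output when its first point is deleted.

For (b), join each class of points at mutual distance $0$ by a tree, and choose one representative per class. Althöfer et al. [1993] construct in polynomial time, for each integer $k\ge1$, a graph with at most $n\lceil n^{1/k}\rceil$ edges that preserves distances within a factor $2k+1$. Apply this to the representatives with $k=\lceil\log_2n\rceil$. □
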